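\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hA}{\mathsf{A}}
\newcommand{\hB}{\mathsf{B}}
\newcommand{\hC}{\mathsf{C}}

\begin{document}
\title{Near-Feasible Stable Matchings with Peer Effects on Networks of Polynomial Growth or with Small Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When students want to be placed with their friends, a many-to-one matching market may have no pairwise stable matching. Bodine-Baron, Lee, Chong, Hassibi and Wierman derived such peer effects from an undirected social network, and recovered existence by passing to a weaker notion, two-sided exchange stability. We ask how many seats must be moved between houses in order to keep the traditional notion, when houses rank students by priority. The answer depends on the geometry of the network. Suppose that friendships are unweighted and house values are integers. If the network has polynomial growth, then a stable matching exists after each quota is changed by at most a constant that depends only on the growth bound, and not on the number of students or houses. If the network has bounded degree and strongly sublinear separators, as bounded-degree planar networks do, then the total change is at most polynomial in the number of houses, independently of the number of students. Both results extend to real weights in $[0,1]$ and real values if students ignore gains of at most $\eps$, with constants that depend on $\eps$. In contrast, we construct markets with three houses and a network of bounded degree in which some quota must change by a constant fraction of the whole market.
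\end{abstract}

\section{Introduction}

Matching markets assign students to schools and dormitories, and doctors to hospitals. The standard requirement on the outcome is the pairwise stability of Gale and Shapley \cite{GS}: no student should want a seat that is vacant or is held by someone of lower priority. A stable matching always exists if students care only about where they are placed.

In practice students also care about who is placed with them, and then existence fails. Positive results have been obtained by restricting preferences \cite{DM,Pycia,PY}, most recently for congestion effects \cite{SS}. Others consider large markets, with a continuum of agents \cite{CKK,Leshno} or with few couples \cite{KPR}. Bodine-Baron et al.\ \cite{BLCHW} proposed a model in which a student's utility is her value for her house plus the weight of her friendships inside it. They proved that a two-sided exchange-stable matching always exists. That notion lets a student veto the loss of her seat, so it does not protect the priorities of other students. It leaves open what can be achieved under traditional stability.

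For couples there is a satisfying answer. Nguyen and Vohra \cite{NV} showed that a stable matching exists once each hospital's capacity is changed by at most two. Budish \cite{Budish} proved a result in the same spirit for competitive equilibrium, and the approach has since been carried to many other markets \cite{CMV,Csaji}. These arguments round a fractional solution, and their error grows with the size of the bundles or groups that have to be rounded together. A social network does not split into small groups. Friends of friends may link all the students, and admitting one of them can set off a chain of moves through the entire market.

The key idea of this paper is that \emph{on many networks, equilibria can be selected so that long chains are never needed}. We choose assignments in which no set of students can raise the potential function of \cite{BLCHW} by much per member. Such assignments absorb small disturbances. We show that they can be made to vary almost continuously with the admission cutoffs, and a fixed-point argument then nearly clears the market.

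Our results concern (i) the existence of stable matchings for slightly changed quotas, (ii) finding them, and (iii) the limits of the approach. We describe them here for unweighted friendships and integer house values.

With respect to existence (Section \ref{sec:exist}), Theorem \ref{thm:growth} covers networks of polynomial growth, such as those in which friends live near one another. Each quota changes by at most a constant, however many students and houses there are. Theorem \ref{thm:sep} covers bounded-degree networks with small separators, which may grow exponentially. There the total change is at most polynomial in the number of houses and does not depend on the number of students. In both cases the network may be connected, the priorities are arbitrary, and the total number of seats is unchanged. To our knowledge these are the first near-feasibility theorems for pairwise stability whose error does not grow with the size of the interacting groups.

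With respect to computation (Section \ref{sec:find}), the selection behind Theorem \ref{thm:growth} is a local algorithm. It finds the matching in expected polynomial time when the number of houses is fixed.

With respect to limits (Section \ref{sec:limits}), Theorem \ref{thm:lower} shows that a hypothesis on the network beyond bounded degree is necessary. On a network built from expanders, with only three houses, some quota must change by a constant fraction of the market.

\section{Model and notation}\label{sec:model}

We use the students' side of the model of \cite{BLCHW}. On the houses' side we take priorities, as in \cite{GS}, so complementarities in the houses' preferences are not covered.

\paragraph{Notation for many-to-one matchings}
There is a set $S$ of $n$ students and a set $H$ of $m\ge2$ houses. House $h$ has an integer quota $q_h\ge0$ and a strict priority order $\succ_h$ on $S$. As in \cite{BLCHW}, spare seats are filled by \emph{holes}: students who have no friends and are indifferent between houses. Every house ranks the holes last. Thus $\sum_hq_h=n$.

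An \emph{assignment} is a map $\mu:S\to H$. We write $\mu(h)$ for the set of students in $h$, and $L_h(\mu)=|\mu(h)|$ for its \emph{load}. An assignment is a matching for the quotas $L(\mu)$, so $|L_h(\mu)-q_h|$ is the change it requires in the quota of $h$. Let $\dist(\mu,\nu)$ be the number of students on which $\mu$ and $\nu$ differ.

\paragraph{Friendship network}
Friendships have weights $w(s,t)=w(t,s)\in[0,1]$, with $w(s,s)=0$. The pairs of positive weight are the edges of a graph $G$. The ball $B(s,r)$ is the set of students within $r$ edges of $s$. Let $K\ge2$, $d\ge1$ and $0<\beta<1$.

\begin{definition}
The network has \textbf{$(K,d)$-growth} if $|B(s,r)|\le Kr^d$ for all $s$ and all $r\ge1$. It is \textbf{$(K,\beta)$-separable} if all degrees are at most $K$, and every set $U\subseteq S$ can be ordered so that each initial segment is joined to the rest of $U$ by at most $K|U|^\beta$ edges.
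\end{definition}

The first condition holds if students live in $\mathbb R^d$ with bounded density and friends live within a bounded distance. The second holds, for a suitable $K$, if degrees are bounded and every $k$-vertex subgraph has a balanced separator of size $O(k^\beta)$: order the two sides recursively and put the separator between them. So it holds with $\beta=1/2$ for bounded-degree graphs that are planar \cite{LT} or exclude a fixed minor \cite{AST}.

\paragraph{Agent utility functions}
Student $s$ has a value $D^s_h\ge0$ for house $h$. Her utility from being in $h$, with the others placed by $\mu$, is
\[
u_s(h,\mu)=D^s_h+\sum_{t\in\mu(h)}w(s,t),
\]
and $U_s(\mu)=u_s(\mu(s),\mu)$. If $s$ alone moves, her utility changes by the same amount as the potential
\begin{equation}\label{eq:pot}
\Phi(\mu)=\sum_{s}D^s_{\mu(s)}+\sum_{\{s,t\}:\ \mu(s)=\mu(t)}w(s,t).
\end{equation}

\paragraph{Pairwise stability}
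\begin{definition}
A student $s$ and a house $h\ne\mu(s)$ \textbf{$\eps$-block} $\mu$ if there is $t\in\mu(h)$ with $s\succ_ht$ and
\[
u_s(h,\mu)-w(s,t)>U_s(\mu)+\eps .
\]
An assignment is \textbf{$\eps$-stable} if no pair $\eps$-blocks it, and \textbf{stable} if it is $0$-stable.
\end{definition}

Taking $t$ to be a hole covers moves to vacant seats. Unlike in exchange stability, $t$ is not asked to agree. In particular, a stable matching admits no swap that both houses approve and that strictly benefits one of the two students.

\section{Existence of stable matchings}\label{sec:exist}

Our first theorem bounds the change at every house.

\begin{theorem}\label{thm:growth}
Let the network have $(K,d)$-growth, and let $0<\eps\le1/2$. For all values, priorities and quotas there is an $\eps$-stable assignment $\mu$ with
\[
|L_h(\mu)-q_h|\le C\bigl(\eps^{-1}\log^5(1/\eps)\bigr)^{2d}\qquad\text{for every house }h,
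\]
where $C$ depends only on $K$ and $d$.
\end{theorem}

The second allows exponential growth, at the price of a dependence on the number of houses.

\begin{theorem}\label{thm:sep}
Let the network be $(K,\beta)$-separable, and let $0<\eps\le1/2$. For all values, priorities and quotas there is an $\eps$-stable assignment $\mu$ with
\[
\sum_h|L_h(\mu)-q_h|\le C+2m^{8/(1-\beta)},
\]
where $C$ depends only on $K$, $\beta$ and $\eps$.
\end{theorem}

The tolerance $\eps$ disappears when friendships have discrete strengths.

\begin{corollary}\label{cor:exact}
Let the network have $(K,d)$-growth or be $(K,\beta)$-separable. There is a stable assignment that satisfies the bound of the corresponding theorem
\begin{enumerate}[(i)]
\item with $\eps=1/(2W)$, if all weights and values are multiples of $1/W$ for an integer $W\ge1$;
\item with $\eps=1/(2m)$, if all weights are $0$ or $1$ and the values are arbitrary.
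\end{enumerate}
\end{corollary}

\begin{proof}
In (i), every positive gain is at least $1/W$. For (ii), replace $D^s_h$ by $\lfloor D^s_h\rfloor+j/m$, where $j$ counts the houses whose value to $s$ has a smaller fractional part than $D^s_h$. This preserves every comparison between $D^s_h+a$ and $D^s_g+b$ for integers $a,b$, so it preserves the blocking pairs. Now apply (i).
\end{proof}

Both theorems are proved by means of admission cutoffs, as in \cite{AL}. A \emph{cutoff vector} is a vector $k\in\{0,\dots,n\}^H$ with $\max_hk_h=n$. It gives student $s$ the nonempty \emph{menu}
\[
M_s(k)=\{h:\ s\text{ is among the first }k_h\text{ students in }\succ_h\}.
\]
Given menus $M=(M_s)$, an assignment $\mu$ \emph{respects} them if $\mu(s)\in M_s$ for all $s$. It is an \emph{$\eps$-equilibrium} if, in addition, $u_s(h,\mu)\le U_s(\mu)+\eps$ for all $s$ and all $h\in M_s$.

\begin{lemma}\label{lem:cut}
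An $\eps$-equilibrium for the menus of a cutoff vector is $\eps$-stable.
\end{lemma}

\begin{proof}
If $t\in\mu(h)$ and $s\succ_ht$, then $h\in M_t$, and hence $h\in M_s$. So $u_s(h,\mu)-w(s,t)\le u_s(h,\mu)\le U_s(\mu)+\eps$.
\end{proof}

Every cutoff vector has an equilibrium, namely a maximizer of $\Phi$ among the assignments that respect its menus. The difficulty is that the loads of this maximizer can jump by a constant fraction of $n$ when one cutoff moves by one position.

For Theorem \ref{thm:growth} we replace the maximizer by the local rule of Section \ref{sec:find}. Random cutoffs then meet the quotas in expectation, and locality allows us to round them with constant error. For Theorem \ref{thm:sep} we start from the maximizers and shrink their jumps. To bridge a jump, we patch the equilibria on its two sides along a small cut, and then repair the patch. The repairs create new, much smaller jumps, and we repeat until their size no longer depends on $n$. The full proofs are in Appendices \ref{app:growth} and \ref{app:sep}.

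\section{Finding stable matchings}\label{sec:find}

Suppose that the network has $(K,d)$-growth and $0<\eps\le1/2$. Let $J=\lceil C'\log(1/\eps)\rceil$ and $R=\lceil J^3/\eps\rceil$. If $C'$ is large enough in terms of $K$ and $d$, then
\begin{equation}\label{eq:par}
3K(4JR)^d\le2^J,\qquad JKR^d\Bigl(1-\frac{\eps}{2KJ}\Bigr)^{R-2}<1 .
\end{equation}
Indeed, the first inequality follows from $R\le2J^3/\eps$. Given the first, the left side of the second is at most $J2^Je^{1-J^2/(2K)}$.

Lemma \ref{lem:part} in Appendix \ref{app:tech} provides partitions $P_1,\dots,P_J$ of $S$ with two properties. Students in the same cell are within distance $4JR$ in $G$, and every ball $B(s,R)$ lies inside a cell of some $P_j$. We fix these partitions independently of the menus. Call a student \emph{interior} in round $j$ if all her friends are in her cell of $P_j$.

\begin{algorithm}[h]\caption{(Local rule for menus $M$)}\label{alg:local}
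\begin{algorithmic}
\STATE Let $\mu^0(s)$ be the first house of $M_s$ in a fixed order of $H$
\FOR{$j=1,\dots,J$}
\STATE $\lambda_j\gets j\eps/J$
\STATE Let $\mu^j$ maximize $\Phi(\nu)-\lambda_j\dist(\nu,\mu^{j-1})$ over all $\nu$ that respect $M$ and differ from $\mu^{j-1}$ only on interior students
\ENDFOR
\STATE Output $F(M)=\mu^J$
\end{algorithmic}
\end{algorithm}

Each maximization splits into independent problems, one for each cell, and we break ties lexicographically in each cell. The cost of moving a student rises from round to round, which keeps later rounds from undoing earlier ones. This device is due to Balliu et al.\ \cite{Balliu}, who used it to solve local potential problems on bounded-degree graphs in polylogarithmically many distributed rounds. Under polynomial growth we obtain a radius of dependence that does not grow with $n$.

\begin{lemma}\label{lem:local}
For all nonempty menus $M$, the assignment $F(M)$ is an $\eps$-equilibrium. The house it gives to $s$ depends only on the menus of the students in $B(s,\rho)$, where $\rho=4J^2R$.
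\end{lemma}

The assignment in Theorem \ref{thm:growth} has the form $F(M(k))$. For fixed $K,d,\eps$ and $m$, it can therefore be found in expected polynomial time. One constructs the partitions with the algorithmic local lemma \cite{MT} and tries all of the at most $(n+1)^m$ cutoff vectors.

\section{Limits of near-feasibility}\label{sec:limits}

\subsection{Related models}

Theorems \ref{thm:growth} and \ref{thm:sep} do not contain the theorem of Nguyen and Vohra \cite{NV}. Their couples have arbitrary joint preferences and may block together. Our students have additive preferences and block one at a time, but they may interact through a connected network of any size.

Once the menus are fixed, the students play a graphical potential game. Babichenko and Tamuz \cite{BT} showed that in such games, on graphs of slow growth, each player moves a bounded number of times along any better-response path. That bound does not limit how many players move, which is what matters for quotas.

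\subsection{Discussion of results}

The symmetry of friendships and the tolerance $\eps$ are both needed, even on a path.

\begin{example}[Linear change on a path]\label{ex:path}
Take an even $N\ge4$, students $s_1,\dots,s_N$, and two houses with $q_\hA=N/2$ and $q_\hB=2N$. The other seats hold holes. Let $w(s_i,s_{i+1})=1-i/(2N)$. Student $s_1$ values $\hA$ at $3$, and all other values are $0$. Both houses rank $s_2\succ\dots\succ s_N\succ s_1$.

Suppose that $\mu$ is stable and $2\le L_\hA(\mu)\le N-1$. Then $\hB$ contains a hole, so $s_{i+1}$ is in $\hB$ whenever $s_i$ is. Apart from holes, $\hA$ therefore contains exactly $s_1,\dots,s_i$ for some $0\le i<N$. Now $s_{i+1}$ blocks with $\hA$, replacing a hole if $i\le1$ and replacing $s_1$ if $i\ge2$. So exact stability requires a change of at least $N/2-1$. The same argument applies to directed unit weights, where each $s_{i+1}$ cares only about $s_i$.
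\end{example}

With unweighted mutual friendships, Corollary \ref{cor:exact} rules out such examples on paths, grids and bounded-degree trees. One might hope that bounded degree alone is enough. Our last theorem shows that it is not.

\begin{theorem}\label{thm:lower}
There is a constant $\Delta$ such that, for infinitely many $n$, there is a market with $n$ students (counting holes), three houses with a common priority order, integer values, and an unweighted undirected network of maximum degree at most $\Delta$, in which every stable assignment satisfies
\[
\max_h|L_h(\mu)-q_h|>n/500 .
\]
\end{theorem}

The network consists mainly of layers of geometrically increasing size, joined by expanders. A small clique at the start is always unanimous, and its choice is amplified from layer to layer. As a result, over a whole range of cutoffs, the last layer has no intermediate equilibrium: it is almost entirely in one house or almost entirely in another. We arrange for the load of one house to jump over its quota in this range and to stay far from it elsewhere. The proof is in Appendix \ref{app:lower}.

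\section{Concluding remarks}

Peer effects from an undirected network need not force a retreat from pairwise stability. Under polynomial growth, or bounded degree and small separators, and with discrete friendship strengths, it is enough to move a number of seats that does not depend on the number of students. For general bounded-degree networks no such guarantee is possible.

Our constants are large and we have not tried to optimize them. We do not know whether bounded-degree planar networks admit a bound per house that is independent of $m$, or whether Theorem \ref{thm:lower} holds with two houses. Sparse random networks are covered by none of our theorems and are a natural next case. It would also be valuable to allow friends to block jointly and houses to have complementarities.

{\small
\begin{thebibliography}{99}
\bibitem{AST} N. Alon, P. Seymour and R. Thomas. A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.} 3, 1990.
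\bibitem{AL} E. Azevedo and J. Leshno. A supply and demand framework for two-sided matching markets. \emph{J. Political Economy} 124, 2016.
\bibitem{BT} Y. Babichenko and O. Tamuz. Graphical potential games. arXiv:1405.1481.
\bibitem{Balliu} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038.
\bibitem{BG} I. B\'ar\'any and V. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra Appl.} 41, 1981.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3, 1981.
\bibitem{BLCHW} E. Bodine-Baron, C. Lee, A. Chong, B. Hassibi and A. Wierman. Peer effects and stability in matching markets. \emph{SAGT}, 2011. arXiv:1104.0052.
\bibitem{Budish} E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{J. Political Economy} 119, 2011.
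\bibitem{CKR} G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SODA}, 2001.
\bibitem{CMV} J. Cembrano, A. Moraga and V. Verdugo. Near-feasible fair allocations in two-sided markets. arXiv:2506.01178.
\bibitem{CKK} Y.-K. Che, J. Kim and F. Kojima. Stable matching in large economies. \emph{Econometrica} 87, 2019.
\bibitem{Csaji} G. Cs\'aji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503.
\bibitem{DM} B. Dutta and J. Mass\'o. Stability of matchings when individuals have preferences over colleagues. \emph{J. Economic Theory} 75, 1997.
\bibitem{GS} D. Gale and L. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly} 69, 1962.
\bibitem{KPR} F. Kojima, P. Pathak and A. Roth. Matching with couples: stability and incentives in large markets. \emph{Quarterly J. Economics} 128, 2013.
\bibitem{KL} R. Krauthgamer and J. Lee. The intrinsic dimensionality of graphs. \emph{Combinatorica} 27, 2007.
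\bibitem{Leshno} J. Leshno. Stable matching with peer-dependent preferences in large markets: existence and cutoff characterization. Working paper, 2022.
\bibitem{LT} R. Lipton and R. Tarjan. A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.} 36, 1979.
\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.} 182, 2015.
\bibitem{MT} R. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM} 57, 2010.
\bibitem{NV} T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \emph{Amer. Economic Review} 108, 2018.
\bibitem{Pycia} M. Pycia. Stability and preference alignment in matching and coalition formation. \emph{Econometrica} 80, 2012.
\bibitem{PY} M. Pycia and M. B. Yenmez. Matching with externalities. \emph{Review of Economic Studies} 90, 2023.
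\bibitem{SS} G. Siialov and A. Suzdaltsev. Stability in matching with negative externalities via leximin. arXiv:2612.37235.
\end{thebibliography}
}

\appendix

\section{Proof of Theorem \ref{thm:growth}}\label{app:growth}

\subsection{The local rule}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The restriction of $\mu^j$ to a cell of $P_j$ depends only on $\mu^{j-1}$ and the menus in that cell. Each round therefore adds at most $4JR$ to the radius of dependence, which proves the second claim.

For the first, fix $s$, and choose $j$ such that $B(s,R)$ lies in a cell of $P_j$. Write $B_r=B(s,r)$. All of $B_{R-1}$ is interior in round $j$. The optimality of $\mu^j$ and the triangle inequality give
\begin{equation}\label{eq:locrob}
\Phi(\nu)-\Phi(\mu^j)\le\lambda_j\dist(\nu,\mu^j)
\end{equation}
for every $\nu$ that respects $M$ and differs from $\mu^j$ only in $B_{R-1}$. In particular, at $\mu^j$ student $s$ cannot gain more than $\lambda_j\le\eps$ by moving within her menu. It suffices to show that nobody in $B_1$ moves after round $j$.

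Let $a_r$ count the pairs $(i,t)$ with $j<i\le J$, $t\in B_r$ and $\mu^i(t)\ne\mu^{i-1}(t)$. Fix $1\le r\le R-1$, and let $\Phi_r$ be the sum of the terms of \eqref{eq:pot} that involve only students of $B_r$. All degrees are at most $K$. So if we move only students of $B_r$, the changes in $\Phi$ and in $\Phi_r$ differ by at most $K$ for each moved student at distance exactly $r$ from $s$.

For $i>j$, compare $\mu^i$ with the assignment that equals $\mu^{i-1}$ on $B_r$ and $\mu^i$ elsewhere. The latter was a candidate in round $i$, so its potential is lower by at least $\lambda_i\ge\lambda_j+\eps/J$ for each student on which the two differ. Passing to $\Phi_r$ and summing over $i$ gives
\[
\Phi_r(\mu^J)-\Phi_r(\mu^j)\ge(\lambda_j+\eps/J)\,a_r-K(a_r-a_{r-1}).
\]
On the other hand, apply \eqref{eq:locrob} to the assignment that equals $\mu^J$ on $B_r$ and $\mu^j$ elsewhere. This gives
\[
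\Phi_r(\mu^J)-\Phi_r(\mu^j)\le\lambda_ja_r+K(a_r-a_{r-1}).
\]
Together these yield $a_{r-1}\le(1-\frac{\eps}{2KJ})a_r$. Since $a_{R-1}\le JKR^d$, condition \eqref{eq:par} shows that $a_1<1$. Hence $a_1=0$.
\end{proof}

\subsection{Clearing the market}

Let $\Sigma=\{p\in\mathbb R^H_{\ge0}:\sum_hp_h=1\}$, and for $p\in\Sigma$ put
\[
c_h(p)=\frac{n\,p_h}{\max_gp_g}.
\]
Round each $c_h(p)$ independently to a neighbouring integer $k_h$ with mean $c_h(p)$. The result is a random cutoff vector $k$, whose distribution is continuous in $p$. The map $p\mapsto\frac1n\mathbb E\,L(F(M(k)))$ is therefore a continuous map from $\Sigma$ to itself. If $p_h=0$, then $h$ is on no menu and has load $0$. By Lemma \ref{lem:onto} there is a $p$ with
\[
\mathbb E\,L(F(M(k)))=q .
\]
Fix this $p$. The rounding of $c_h(p)$ affects the menu of at most one student. Hence the menus $M_s$ are independent random variables, and every combination of their possible values comes from a cutoff vector.

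Colour the students greedily with at most $K(2\rho)^d$ colours, so that students of the same colour are more than $2\rho$ apart. We fix the menus one colour at a time. Suppose that the earlier colours have been fixed, and let $I$ be the next colour class.

The balls $B(s,\rho)$ with $s\in I$ are disjoint. By Lemma \ref{lem:local}, the houses of the students in $B(s,\rho)$ depend on no menu in $I$ other than $M_s$. The houses of students outside these balls depend on no menu in $I$. So the expected load vector, conditioned also on the menus in $I$, is a constant vector plus $\sum_{s\in I}f_s(M_s)$. Here $f_s(M_s)$ is the conditional expected load vector of the students in $B(s,\rho)$, and $\|f_s(M_s)\|_1\le K\rho^d$.

By Lemma \ref{lem:round}, we can fix the menus in $I$ so that each expected load changes by at most $2K\rho^d$. After the last colour we have a cutoff vector $k$ such that $\mu=F(M(k))$ satisfies
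\[
|L_h(\mu)-q_h|\le2K^2(2\rho^2)^d\qquad\text{for all }h.
\]
This assignment is $\eps$-stable by Lemmas \ref{lem:cut} and \ref{lem:local}. Since $\rho=O(\eps^{-1}\log^5(1/\eps))$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

Keep $\Sigma$ and $c_h(p)$ as above, and let $M_s(p)$ be the menus of the cutoff vector $(\lfloor c_h(p)\rfloor)_h$. It is convenient to replace the menus by bounded penalties. Define
\[
D^s_h(p)=\begin{cases}\max\bigl\{D^s_h-\max_{g\in M_s(p)}D^s_g,\ -K-1\bigr\}&\text{if }h\in M_s(p),\\ -K-1&\text{otherwise.}\end{cases}
\]
Let $\Phi_p$ be the potential \eqref{eq:pot} with these values. Moving one student changes $\Phi_p$ by at most $2K+1\le3K$.

\begin{definition}
An assignment $\mu$ is \textbf{$\lambda$-robust} at $p$ if $\Phi_p(\nu)-\Phi_p(\mu)\le\lambda\dist(\nu,\mu)$ for all assignments $\nu$. A \textbf{$(\lambda,b)$-selection} is a family $(\mu_p)_{p\in\Sigma}$ such that $\mu_p$ is $\lambda$-robust at $p$, and every $p$ has a neighbourhood on which $\dist(\mu_{p'},\mu_p)\le b$.
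\end{definition}

If $\mu$ is $\eps$-robust at $p$, then it is an $\eps$-equilibrium for $M(p)$. Indeed, a student in a house of modified value $-K-1$ has modified utility at most $-1$. She would gain at least $1>\eps$ by moving to the house of highest value on her menu. So every student is in a house on her menu whose value was not truncated, and truncation only raises the other values on her menu.

Maximizers of $\Phi_p$ form a $(0,n)$-selection. The main step trades a small increase in $\lambda$ for a large decrease in $b$. Put $C_0=K/(1-(2/3)^{1-\beta})$.

\begin{lemma}\label{lem:shrink}
Let $\lambda\ge0$ and $b\ge1$, and let $r\ge1$ be an integer. If a $(\lambda,b)$-selection exists, then so does a $(\lambda+3C_0r^{\beta-1},\ m^2K^{9r}b^\beta)$-selection.
\end{lemma}

\begin{proof}
Shrink the neighbourhoods in the definition so that, on each of them, every $\lfloor c_h\rfloor$ takes at most two consecutive values. By compactness, $\Sigma$ has a finite triangulation in which every simplex lies in one of these neighbourhoods.

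For each simplex $\sigma$, of any dimension, let $X_\sigma$ be the set of students on which the assignments $\mu_v$ at the vertices $v$ of $\sigma$ do not all agree. There are at most $m$ vertices, so $|X_\sigma|\le mb$. Also, at most $m$ students have a menu that varies over $\sigma$. Let $T_\sigma$ be the set of students within distance $2r$ of $X_\sigma$. A ball of radius $i$ has at most $K^{i+1}$ students, so $|T_\sigma|\le mbK^{2r+1}$. Order $T_\sigma$ so that every initial segment is joined to the rest of $T_\sigma$ by at most
\[
\omega:=mb^\beta K^{2r+2}\ge K|T_\sigma|^\beta
\]
edges. Finally, choose a vertex $v(\sigma)$ of $\sigma$.

\emph{Step 1: patching.} We define assignments $z_p$ by induction on the dimension of the simplex containing $p$. At a vertex $v$ let $z_v=\mu_v$. For a simplex $\sigma$ of positive dimension with barycentre $o$, write $p\in\sigma$ as $p=(1-\tau)\bar p+\tau o$, with $\bar p\in\partial\sigma$ and $\tau\in[0,1]$. Let $Q$ consist of the first $\min\{|T_\sigma|,\lfloor\tau(|T_\sigma|+1)\rfloor\}$ students of $T_\sigma$. Let $z_p$ equal $\mu_{v(\sigma)}$ on $Q$ and $z_{\bar p}$ elsewhere.

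For $\tau=0$ this agrees with the definition on $\partial\sigma$. By induction, $z_p(s)$ always equals $\mu_v(s)$ for some vertex $v$ of $\sigma$. Hence $z_p=\mu_{v(\sigma)}$ for all $\tau$ close to $1$, and $z_o$ is well defined.

We claim that every $p$ in the $j$-skeleton has a neighbourhood in that skeleton on which $z$ stays within distance $j$ of $z_p$. This is clear for $j=0$. For larger $j$, by induction it is enough to consider each of the finitely many $j$-simplices containing $p$. Near the barycentre, $z$ is constant. Elsewhere $\tau$ and $\bar p$ are continuous, so locally $Q$ changes by at most one student and $z_{\bar p}$ changes on at most $j-1$ students. This proves the claim. In particular,
\begin{equation}\label{eq:osc}
\dist(z_{p'},z_p)\le m\quad\text{for all }p'\text{ close enough to }p.
\end{equation}

\emph{Step 2: most students do not see the patching.} Let $p$ lie in a $j$-simplex $\sigma$. We claim that, for all but $j\omega K^{r+1}$ students $s$, there is a vertex $v$ of $\sigma$ such that $z_p=\mu_v$ on $B(s,r)$. This is clear for $j=0$, so let $j\ge1$.

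If $B(s,r)$ misses $X_\sigma$, any vertex will do. Otherwise $B(s,r)\subseteq T_\sigma$. At most $\omega K^{r+1}$ students have a ball containing an edge between $Q$ and $T_\sigma\setminus Q$. For any other student the ball, being connected, lies inside $Q$ or is disjoint from $Q$. In the first case take $v(\sigma)$. In the second case $z_p=z_{\bar p}$ on the ball, and induction applies.

Call $s$ \emph{settled} if there is a vertex $v$ such that $z_p=\mu_v$ on $B(s,r)$ and, in addition, the menus at $p$ and at $v$ agree on $B(s,r)$. The number of unsettled students is at most
\[
(m-1)\omega K^{r+1}+mK^{r+1}\le u:=m^2b^\beta K^{3r+3}.
\]

\emph{Step 3: the patch is almost robust.} Put $\gamma=C_0r^{\beta-1}$. Let $\nu$ be any assignment, and let $Y$ be the set of students on which it differs from $z_p$. By Lemma \ref{lem:split}, $Y$ splits into connected pieces of at most $r$ students, with at most $\gamma|Y|$ edges between different pieces. The gain $\Phi_p(\nu)-\Phi_p(z_p)$ is at most the sum of the gains from changing each piece alone, plus $2$ for each such edge.

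If a piece contains a settled student $s$, then the piece and all its friends lie in $B(s,r)$. Its gain is then the gain in $\Phi_v$ from making the same change to $\mu_v$, which is at most $\lambda$ per student. The other pieces contain at most $u$ students in total. Therefore
\begin{equation}\label{eq:almost}
\Phi_p(\nu)-\Phi_p(z_p)\le(\lambda+2\gamma)\dist(\nu,z_p)+3Ku .
\end{equation}

\emph{Step 4: repair.} Let $\mu'_p$ maximize $\Phi_p(\nu)-(\lambda+3\gamma)\dist(\nu,z_p)$. By the triangle inequality, $\mu'_p$ is $(\lambda+3\gamma)$-robust at $p$. Comparing it with the candidate $z_p$ and using \eqref{eq:almost} gives $\gamma\dist(\mu'_p,z_p)\le3Ku$. Since $\gamma\ge K/r$, we have $\dist(\mu'_p,z_p)\le3ru$. By \eqref{eq:osc}, all $p'$ close enough to $p$ satisfy
\[
\dist(\mu'_{p'},\mu'_p)\le m+6ru\le7r\,m^2b^\beta K^{3r+3}\le m^2K^{9r}b^\beta .\qedhere
\]
\end{proof}

We now iterate the lemma. Write $b=K^x$, and start from the $(0,n)$-selection. Let $x_0\ge36/(1-\beta)$ be a constant to be chosen. As long as
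\[
x\ge\max\Bigl\{x_0,\ \frac{8\log_Km}{1-\beta}\Bigr\},
\]
apply Lemma \ref{lem:shrink} with $r=\lfloor(1-\beta)x/36\rfloor$. Both $9r$ and $2\log_Km$ are at most $(1-\beta)x/4$, so we may replace $x$ by $(1+\beta)x/2$. This step increases $\lambda$ by $O(x^{\beta-1})$.

The values of $x$ used form a geometric sequence bounded below by $x_0$. So the total increase of $\lambda$ is $O(x_0^{\beta-1})$, with a constant depending only on $K$ and $\beta$. Choose $x_0$ so that this total is at most $\eps$. We end with an $(\eps,b)$-selection $(\mu_p)$ in which
\[
b\le\max\{K^{x_0},\ m^{8/(1-\beta)}\}.
\]

Triangulate $\Sigma$ so that every simplex lies in one of the neighbourhoods of this selection. Extend $v\mapsto L(\mu_v)/n$ affinely from the vertices to each simplex. If $v_h=0$, then $h$ is on no menu and $L_h(\mu_v)=0$, so Lemma \ref{lem:onto} applies. It shows that $q$ is a convex combination of the vectors $L(\mu_v)$ at the vertices of one simplex. All these $\mu_v$ are within distance $b$ of a single $\mu_p$, so $\|L(\mu_p)-q\|_1\le2b$. By Lemma \ref{lem:cut}, $\mu_p$ is $\eps$-stable. \qed

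\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The market}

Let $\eta=1/100$ and $\kappa=4\cdot10^8$, and let $\ell\ge11$ be an integer. We use the following result of Marcus, Spielman and Srivastava \cite{MSS}, obtained by repeated $2$-lifts of $K_{\kappa,\kappa}$. For every $j\ge0$ there is a simple $\kappa$-regular bipartite graph, with $2^j\kappa$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt{\kappa-1}$.

There are three houses $\hA,\hB,\hC$, and three kinds of students besides holes.

\emph{The core} $V$ consists of layers $V_0,\dots,V_\ell$ with $|V_i|=4^i\kappa$. Put $N=|V_\ell|$. The layer $V_0$ is a clique. For $i<\ell$, split $V_{i+1}$ into four equal parts, and join $V_i$ to each part by a bipartite graph as above. In particular, $V_0$ is completely joined to $V_1$.

\emph{Boosters.} Split $V_{\ell-1}$ into blocks of $256\kappa$ students, and join each block completely to its own set of $3\kappa$ boosters. There are $3N/1024$ boosters in all.

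\emph{Gadgets.} There are $N/2$ gadgets, each with three keys, eight relays and four followers. Within a gadget, every key is a friend of every relay. The relays form four pairs, and each pair is joined to its own follower.

The maximum degree is $\Delta=256\kappa$. With $\Lambda=1000\kappa$, the values are as follows.
\[
\begin{array}{l|ccc}
&\hA&\hB&\hC\\\hline
V_0&\Lambda&\Lambda&0\\
V_i\quad(i\ne0,\ell-1)&\Lambda\pm\kappa/2&\Lambda&0\\
V_{\ell-1}&\Lambda+3\kappa\pm\kappa/2&\Lambda&0\\
\text{keys and boosters}&2\Lambda&\Lambda&0\\
\text{relays}&0&\Lambda&\Lambda+1\\
\text{followers}&\Lambda+1&0&\Lambda
\end{array}
\]
In each layer $V_i$ with $i\ge1$, half of the students take each sign.

The common priority order begins with the \emph{top group}, which consists of $V\setminus V_{\ell-1}$, the relays and the followers. Then come $V_{\ell-1}$, the keys (gadget by gadget), the boosters, and the holes. The quotas are
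\[
q_\hA=|V|/2+7N/4,\qquad q_\hB=q_\hC=10N .
\]
Fewer than $9N$ students are not holes, and $n<23N$. It suffices to derive a contradiction from a stable assignment whose loads are all within $N/20$ of the quotas.

In such an assignment $\hB$ and $\hC$ contain holes, so any student other than a hole is free to move to either. As $\Lambda>\Delta$, no such student is in a house that she values at $0$. Let $t$ be the lowest-ranked student in $\hA$. A student ranked above $t$ is free to move to $\hA$ by replacing $t$, and this costs her a friend only if she is a friend of $t$. Keys and boosters are therefore in $\hA$ if they are ranked at or above $t$, and in $\hB$ otherwise.

If all three keys of a gadget are in $\hA$, then its relays are in $\hC$, and so are its followers. The gadget then has exactly three students in $\hA$. If all its keys are in $\hB$, then so are its relays. The gadget then has at most four students in $\hA$, and exactly four if $t$ is below the top group. Let $\Gamma$ be the total number of gadget students in $\hA$.

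\subsection{Equilibria of the core}

Give a core student the sign $+1$ if she is in $\hA$, and $-1$ if she is in $\hB$. Let $x_i$ be the average sign in $V_i$, and let $x_{\ell+1}=0$. For $1\le i\le\ell$ put
\[
y_i=x_{i-1}+4x_{i+1}.
\]
For $s\in V_i$, let $\kappa\,y(s)$ be the sum of the signs of her friends in the core. Her utility from $\hA$ exceeds her utility from $\hB$ by
\begin{equation}\label{eq:adv}
\kappa\bigl(y(s)\pm\tfrac12\bigr)+2\cdot(\text{number of her booster friends in }\hA).
\end{equation}

The quantity $y(s)$ is a sum of at most five neighbourhood averages, each taken in one of the bipartite graphs. By the singular value bound, each average has root-mean-square deviation at most $2/\sqrt\kappa$ from the mean sign of the set it samples. So $y(s)-y_i$ has root mean square at most $10/\sqrt\kappa$ over $V_i$. By Chebyshev's inequality, $|y(s)-y_i|<\eta$ for all but a fraction $\eta/4$ of $V_i$.

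Suppose that $t$ is below the top group. Then her friends in the core lie in the last three layers. As $\ell\ge11$, they form at most a fraction $\eta/4$ of each. We obtain the following rules for $1\le i\le\ell$.

\emph{Upward rules}, valid if all of $V_i$ is ranked above $t$ and $t$ is below the top group:
\[
y_i\ge\tfrac12+\eta\ \Rightarrow\ x_i\ge1-\eta,\qquad\quad y_i\ge-\tfrac12+\eta\ \Rightarrow\ x_i\ge-\eta .
\]

\emph{Downward rules}, valid if $i\ne\ell-1$ or no booster is in $\hA$:
\[
y_i\le-\tfrac12-\eta\ \Rightarrow\ x_i\le-1+\eta,\qquad\quad y_i\le\tfrac12-\eta\ \Rightarrow\ x_i\le\eta .
\]

If $t$ is below the top group, then $V_0$ is unanimous. To see this, let $Z$ be the sum of all signs in $V_0\cup V_1$. A member of $V_0$ in $\hA$ requires $Z-1\ge0$, and a member in $\hB$ requires $Z+1\le0$. Hence $x_0=\pm1$. Moreover, $x_1\ge1/4$ forces $x_0=1$, and $x_1\le-1/4$ forces $x_0=-1$.

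\begin{lemma}\label{lem:amp}
Let $t$ be below the top group, and let $1\le j\le\ell$ satisfy $|x_{j+1}|\le\eta$. Suppose that the upward rules hold in all layers and the downward rules hold in layer $j$. Then $x_j>\eta$ implies $x_j\ge1-\eta$. The same holds with upward and downward exchanged and all signs reversed.
\end{lemma}

\begin{proof}
The downward rules give $y_j>1/2-\eta$, so $x_{j-1}>1/2-5\eta=0.45$. We claim that $x_{j-1}\ge1-\eta$. For $j=1$ this holds because $x_0=\pm1$.

For $j\ge2$, first note that $x_{j-2}\ge1-\eta$. If $j=2$, this is the property of $V_0$ just proved. If $j>2$, it follows from $y_{j-2}\ge-1+4(0.45)=0.8$. Hence $y_{j-1}=x_{j-2}+4x_j\ge1-\eta$, and the claim follows.

Finally $y_j\ge1-5\eta$, which gives $x_j\ge1-\eta$. The mirrored statement has the same proof.
\end{proof}

\subsection{The load of $\hA$}

The layers before the last have at most $N/3$ students in total. So the number of core students in $\hA$ differs from $|V|/2+Nx_\ell/2$ by at most $N/6$. Counting the boosters as well,
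\[
E:=\frac{L_\hA-q_\hA}{N}=\frac{x_\ell}2+\Bigl(\frac\Gamma N-\frac74\Bigr)+\frac{\text{number of holes in }\hA}{N}+e,\qquad|e|\le0.17 .
\]
There are five cases. Only in the last does $\hA$ contain holes.

\emph{Case 1: $t$ is in the top group.} Then $x_{\ell-1}=-1$, so $x_\ell\le-0.99$ by the downward rules. Also $\Gamma\le2N$. Hence $E\le-0.075$.

\emph{Case 2: $t\in V_{\ell-1}$.} Here $\Gamma=2N$. The downward rules hold in all layers, and the upward rules hold in layer $\ell$. By the mirrored form of Lemma \ref{lem:amp}, either $x_\ell\le-0.99$ or $x_\ell\ge-0.01$. Hence $|E|\ge0.075$.

\emph{Case 3: $t$ is a key.} All the rules hold. Let $j$ be the largest index with $|x_j|>\eta$, which exists because $|x_0|=1$. Then $|x_j|\ge1-\eta$, by Lemma \ref{lem:amp} if $j\ge1$. If $j<\ell$, then $|y_{j+1}|\ge1-5\eta$, and so $|x_{j+1}|\ge1-\eta$, contrary to the choice of $j$. Thus $|x_\ell|\ge0.99$. All gadgets but one contribute $3$ or $4$ to $\Gamma$, and the remaining one contributes between $0$ and $7$. So $|\Gamma/N-7/4|\le1/4+3/N$, and $|E|\ge0.075-3/N$.

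\emph{Case 4: $t$ is a booster.} Here $\Gamma=3N/2$. The upward rules hold in all layers, and the downward rules hold in layer $\ell$. By Lemma \ref{lem:amp}, either $x_\ell\ge0.99$ or $x_\ell\le0.01$. Hence $|E|\ge0.075$.

\emph{Case 5: $t$ is a hole.} Again $\Gamma=3N/2$, and now all boosters are in $\hA$. For $s\in V_{\ell-1}$ the quantity \eqref{eq:adv} is at least $-5\kappa-\kappa/2+6\kappa>0$. So $x_{\ell-1}=1$ and $x_\ell\ge0.99$. Hence $E\ge0.075$.

Each case contradicts $|E|\le1/20$. Since $N/20>n/500$, the theorem follows. \qed

\section{Technical Lemmas}\label{app:tech}

The first lemma is a standard form of Brouwer's theorem.

\begin{lemma}\label{lem:onto}
If $f:\Sigma\to\Sigma$ is continuous and $f_h(p)=0$ whenever $p_h=0$, then $f$ is onto.
\end{lemma}

\begin{proof}
The map sends each face into itself. So its restriction to $\partial\Sigma$ is homotopic to the identity within $\partial\Sigma$, along straight lines. If $f$ missed an interior point, radial projection from that point would extend this restriction to a map $\Sigma\to\partial\Sigma$, which is impossible. The image is closed, so it is all of $\Sigma$.
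\end{proof}

The next is a multiple-choice form of the rounding argument of Beck and Fiala \cite{BF}; see also \cite{BG}.

\begin{lemma}\label{lem:round}
Let $Z_1,\dots,Z_a$ be random vectors in $\mathbb R^m$, each with finitely many possible values and with $\|Z_i\|_1\le b$, where $b>0$. There are possible values $z_i$ of $Z_i$ such that $\|\sum_iz_i-\sum_i\mathbb EZ_i\|_\infty\le2b$.
\end{lemma}

\begin{proof}
Start with $x_{i,z}=\Pr(Z_i=z)$. Suppose that $f>0$ of these variables are fractional. Each index $i$ that has a fractional variable has at least two, so there are at most $f/2$ such indices. Call a coordinate $h$ large if the sum of $|z_h|$ over the fractional pairs $(i,z)$ exceeds $2b$. Fewer than $f/2$ coordinates are large.

Hence some nonzero change of the fractional variables preserves every sum $\sum_zx_{i,z}$ and every large coordinate of $\sum_{i,z}x_{i,z}z$. Move in this direction until a variable reaches $0$ or $1$, and repeat until none is fractional. A coordinate does not change while it is large, and afterwards it changes by at most $2b$ in total.
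\end{proof}

The partitions for Algorithm \ref{alg:local} combine the random clustering of \cite{CKR} with the Lov\'asz local lemma, which was applied to graphs of polynomial growth in \cite{KL}.

\begin{lemma}\label{lem:part}
Let $G$ have $(K,d)$-growth, and let $3K(4JR)^d\le2^J$. There are partitions $P_1,\dots,P_J$ of $S$ such that students in the same cell are within distance $4JR$, and every ball $B(s,R)$ lies in a cell of some $P_j$.
\end{lemma}

\begin{proof}
For each $j$, give all students fresh independent uniform labels in $[0,1]$. Let the centre of $s$ be the student with the smallest label in $B(s,(2j-1)R)$. The cells of $P_j$ are the sets of students with a common centre, so the distance bound holds.

If the smallest label in $B(s,2jR)$ lies in $B(s,(2j-2)R)$, then all of $B(s,R)$ has the same centre. This event has probability
\[
\pi_j=|B(s,(2j-2)R)|\,/\,|B(s,2jR)| .
\]
The product of the $\pi_j$ is $1/|B(s,2JR)|\ge2^{-J}$. By the inequality of arithmetic and geometric means, their average is at least $1/2$. By the same inequality, the event fails for all $j$ with probability $\prod_j(1-\pi_j)\le2^{-J}$.

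This failure depends only on labels in $B(s,2JR)$. It is therefore independent of the failures of all students outside $B(s,4JR)$. Since $e\,2^{-J}K(4JR)^d\le1$, the local lemma gives labels for which no student fails.
\end{proof}

\begin{lemma}\label{lem:split}
Let $G$ be $(K,\beta)$-separable, and let $r\ge1$ be an integer. Every $Y\subseteq S$ splits into connected pieces of at most $r$ students, with at most $C_0r^{\beta-1}|Y|$ edges between different pieces, where $C_0=K/(1-(2/3)^{1-\beta})$.
\end{lemma}

\begin{proof}
While some piece has $k>r$ students, order it as in the definition and split it in the middle. This cuts at most $Kk^\beta$ edges, so charge $Kk^{\beta-1}$ to each of its members. Each half has at most $2k/3$ students. Reading her charges from last to first, a student pays at most
\[
Kr^{\beta-1}\sum_{i\ge0}(2/3)^{(1-\beta)i}=C_0r^{\beta-1}.
\]
Finally, replace each piece by its connected components, which cuts no further edges.
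\end{proof}

\end{document}
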